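\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EF}{\mathbb{E}\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\SeqRad}{\mathcal{R}^{\mathrm{Seq}}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{From Sauer's lemma to learnable random objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson and Benedikt bounded the sample complexity of agnostic PAC learning for the
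average of a random hypothesis class, in terms of the fat-shattering dimension of the
classes being averaged. We give a short proof of their theorem whose only combinatorial
input is the Sauer--Shelah lemma for set systems. It uses no covering numbers, Gaussian
averages, disambiguations or chaining, and it treats Boolean and real-valued classes at
once. It also lowers the leading term of their bound from
$d\epsilon^{-4}\log^2(d/\epsilon)$ to $d\epsilon^{-2}\log(1/\epsilon)$. Run on trees, the
same argument gives their regret bound for online learning of real-valued classes.
\end{abstract}

\section{Introduction}

Many functions that one wants to learn are averages. The fraction of the records in a
database that satisfy a query, for instance, is an average of Boolean functions of the
query, and \citet{hu} showed that it can be learned from examples when the queries have
finite VC dimension. Building on \citet{benyaacov}, \citet{ab} placed this in a general
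setting: a whole hypothesis class is drawn at random, and the class to be learned is its
expectation. Their main theorem (Theorem~16 there) bounds the sample complexity of this
\emph{expectation class} by the fat-shattering dimension of the random class.

The substance of such a theorem is that a class of small dimension cannot correlate well
with random signs. For Boolean classes this follows by counting patterns with the
Sauer--Shelah lemma. For real-valued classes one would like to cut the functions at a
threshold and count again, but the dimension says nothing about values close to the
threshold. The proofs we know therefore first construct a small cover of the class, and
that is where most of their work lies.

We avoid the cover. Given random signs on the sample points, call a point \emph{matched}
if the hypothesis is, by a margin, on the side of the threshold that the sign prescribes.
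On a set of matched points no value is close to the threshold, so the ordinary
Sauer--Shelah lemma applies. It shows that a fixed set $S$ is entirely matched with
probability at most $2^{-|S|}$ times a polynomial factor. Chernoff's argument needs nothing
but these probabilities, and shows that little more than half of the points are matched.
Averaging over the threshold and over the random class gives the correlation bound.

\myparagraph{Contributions: a direct proof and a smaller bound}
The argument just described is Lemma~\ref{lem:chernoff} and
Proposition~\ref{prop:width}. With the textbook analysis of empirical risk minimization, it
proves both cases of the main theorem of \citet{ab}, under a weaker hypothesis and with a
better bound: see Table~\ref{tab:summary}. Our contribution is the proof. The remaining
logarithm can be removed by known, longer arguments, discussed in
Section~\ref{sec:related}. We also recover the companion theorem on online learning.

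\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|p{5.1cm}|}
\hline
Proof & Dimension $d$ & Leading term & From dimension to correlation\\
\hline
Anderson--Benedikt & fat, scale $\epsilon/50$ & $d\epsilon^{-4}\log^2(d/\epsilon)$ &
Covering theorem of \citet{abch}, Gaussian width of a cover, Gaussian--Rademacher
comparison\\
\hline
Anderson--Benedikt & VC & $d\epsilon^{-2}\log(d/\epsilon)$ &
Sauer--Shelah, maximal inequality\\
\hline
Theorem~\ref{thm:pac} & fat, scale $\epsilon/8$; or VC & $d\epsilon^{-2}\log(1/\epsilon)$ &
Sauer--Shelah, Lemma~\ref{lem:chernoff}\\
\hline
\end{tabular}
\caption{Sample complexity of the expectation class, up to constants. Each bound has a
further term $\epsilon^{-2}\log(1/\delta)$.}
\label{tab:summary}
\end{table}

\myparagraph{Organization}
Sections~\ref{sec:prelims} and~\ref{sec:classes} give the definitions.
Section~\ref{sec:pac} contains the whole proof of the main theorem.
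Section~\ref{sec:online} adapts it to online learning, Section~\ref{sec:related} compares
it with earlier arguments, and Section~\ref{sec:conc} concludes. The appendices prove two
known lemmas that are used only for online learning.

\section{Preliminaries}\label{sec:prelims}

Results taken from the literature without proof are labelled as facts. Logarithms are
natural, $[n]=\{1,\dots,n\}$, and $\E_\sigma$ and $\Prob_\sigma$ refer to a uniformly
random $\sigma\in\{-1,1\}^n$.

\myparagraph{Hypothesis classes and dimensions}
A \emph{hypothesis class} on a set $X$, with nonempty parameter space $Y$, is a map
$\cH:X\times Y\to[0,1]$. We also regard it as the set of functions $\cH(\cdot,p)$ for
$p\in Y$. It is a \emph{concept class} if its values lie in $\{0,1\}$. Exchanging $X$ and
$Y$ gives the \emph{dual class}.

\begin{definition}[Fat shattering]
Let $\gamma>0$. A finite set $A\subseteq X$ is \emph{$\gamma$ fat-shattered} by $\cH$ if
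there is $s:A\to[0,1]$ such that, for each $\tau\in\{-1,1\}^A$, some $h\in\cH$ has
$\tau_x(h(x)-s(x))\ge\gamma$ for all $x\in A$. The \emph{$\gamma$ fat-shattering
dimension} is the supremum of the sizes of such sets.
\end{definition}

This dimension does not increase with $\gamma$. For a concept class and $\gamma\le1/2$ it
is the VC dimension. Put $\Phi_d(n)=\sum_{j=0}^d\binom nj$, which is nondecreasing in $n$
and at most $(n+1)^d$. For $0<q\le1$ we have $q^d\Phi_d(n)\le(1+q)^n\le e^{qn}$, so
\begin{equation}\label{eq:phi}
\log\Phi_d(n)\le qn+d\log(1/q).
\end{equation}

\begin{fact}[\citealp{sauer,shelah}]\label{fact:sauer}
Let $S$ be finite and let $B\subseteq\{-1,1\}^S$ have more than $\Phi_d(|S|)$ elements.
Then $B$ projects onto all of $\{-1,1\}^T$ for some $T\subseteq S$ with $|T|=d+1$.
\end{fact}

\myparagraph{PAC learning}
Given a distribution $P$ on $X\times[0,1]$, the loss of $h$ is
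$L(h)=\E_{(x,y)\sim P}(h(x)-y)^2$. Given $n$ independent examples $(x_i,y_i)$ from $P$, its
empirical loss is $L_n(h)=\frac1n\sum_i(h(x_i)-y_i)^2$. A class $\cH$ is \emph{agnostic PAC
learnable with sample complexity $N$}, at accuracy $\epsilon$ and confidence $1-\delta$, if
some procedure, for every $P$ and every $n\ge N$, turns $n$ examples into an
$\hat h\in\cH$ with $L(\hat h)\le\inf_{h\in\cH}L(h)+\epsilon$ with probability at least
$1-\delta$.

Correlation with random signs is measured by the \emph{Rademacher mean width}
\[
\Rad_\cH(n)=\sup_{x_1,\dots,x_n\in X}\ \E_\sigma\sup_{h\in\cH}\sum_{i=1}^n\sigma_ih(x_i).
\]

\begin{fact}[{\citealp[Theorem 3.3 and Lemma 5.7]{mrt}}]\label{fact:gen}
For any hypothesis class $\cH$, distribution $P$ and $\delta\in(0,1)$, with probability at
least $1-\delta$ every $h\in\cH$ satisfies
\[
L(h)\le L_n(h)+\frac{4\Rad_\cH(n)}{n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
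\]
\end{fact}

This is the usual symmetrization and contraction bound, for a loss that lies in $[0,1]$ and
is $2$-Lipschitz in the prediction. It involves no combinatorial dimension.

\myparagraph{Online learning}
In each of $n$ rounds an adversary presents $x_i\in X$, the learner predicts
$\hat y_i\in[0,1]$, and a label $y_i\in[0,1]$ is revealed. The \emph{regret} is
$\sum_i|\hat y_i-y_i|-\inf_{h\in\cH}\sum_i|h(x_i)-y_i|$. The \emph{minimax regret} is the
infimum, over learners, of the worst-case expected regret.

A \emph{tree} of depth $n$ is a sequence of functions $x_1,\dots,x_n$ on $\{-1,1\}^n$ such
that $x_i(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. The \emph{sequential mean
width} $\SeqRad_\cH(n)$ is defined like $\Rad_\cH(n)$, with the outer supremum over
$X$-valued trees and $x_i(\sigma)$ in place of $x_i$.

\begin{definition}[Sequential fat shattering]
Let $\gamma\in(0,1]$. An $X$-valued tree $x$ is \emph{$\gamma$ fat-shattered} by $\cH$ if
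there is a real-valued tree $s$ of the same depth such that, for each $\sigma$, some
$h\in\cH$ has $\sigma_i\bigl(h(x_i(\sigma))-s_i(\sigma)\bigr)\ge\gamma/2$ for all $i$. The
\emph{$\gamma$ sequential fat-shattering dimension} is the supremum of the depths of such
trees, and is $-1$ for the empty set of functions. For a concept class and $\gamma=1$ it
is the \emph{Littlestone dimension}.
\end{definition}

The margins $\gamma$ and $\gamma/2$ in the two definitions follow \citet{ab}.

\section{Hypothesis classes formed by averaging}\label{sec:classes}

We recall the three constructions studied by \citet{ab}.

\begin{definition}[Measurable family and expectation class]\label{def:family}
Let $(\Omega,\Sigma,\mu)$ be a probability space. Classes
$\cH_\omega:X\times Y\to[0,1]$, indexed by $\omega\in\Omega$, form a \emph{measurable
family} $\cF$ if $\cH_\omega(x,p)$ is measurable in $\omega$ for every $x$ and $p$. The
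\emph{expectation class} of $\cF$ is
\[
\EF(x,p)=\int\cH_\omega(x,p)\,d\mu(\omega).
\]
\end{definition}

\begin{definition}[Distribution class and dual distribution class]
The \emph{distribution class} of $\cH$ consists of the functions
$h_\nu(x)=\int\cH(x,p)\,d\nu(p)$, where $\nu$ is a probability measure on $Y$ for which
every $\cH(x,\cdot)$ is measurable. The \emph{dual distribution class} of $\cH$ is the
distribution class of its dual.
\end{definition}

\begin{remark}\label{rem:distr}
For any points and signs, $\sum_i\sigma_ih_\nu(x_i)\le\sup_p\sum_i\sigma_i\cH(x_i,p)$. So
both mean widths of the distribution class are at most those of $\cH$, and $\cH$ is the
expectation class of a constant family. Our learning guarantees depend only on bounds for
these widths. They therefore pass from expectation classes to distribution classes, and,
starting from the dual, to dual distribution classes.
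\end{remark}

\section{PAC learning of expectation classes}\label{sec:pac}

We prove the main theorem in the following form.

\begin{theorem}\label{thm:pac}
Let $\epsilon,\delta\in(0,1)$, and let $\cF$ be a measurable family whose members have
$\frac\epsilon8$ fat-shattering dimension at most $d$. Then $\EF$ is agnostic PAC learnable
with sample complexity
\begin{equation}\label{eq:sample}
\frac{512}{\epsilon^2}\left(d\log\frac{16}{\epsilon}+\log\frac2\delta\right).
\end{equation}
In particular, this holds if the members are concept classes of VC dimension at most $d$.
The same bound holds for the distribution class of a class $\cH$ of $\frac\epsilon8$
fat-shattering dimension at most $d$, and for the dual distribution class when the dual of
$\cH$ satisfies this dimension bound.
\end{theorem}

Theorem~16 of \citet{ab} asserts the bounds
\[
O\left(\frac d{\epsilon^4}\log^2\frac d\epsilon+\frac1{\epsilon^2}\log\frac1\delta\right)
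\qquad\text{and}\qquad
O\left(\frac1{\epsilon^2}\Bigl(d\log\frac d\epsilon+\log\frac1\delta\Bigr)\right),
\]
the first when $d$ bounds the $\frac\epsilon{50}$ fat-shattering dimension and the second
when $d$ bounds the VC dimension. Either hypothesis implies ours, and \eqref{eq:sample} is
within both bounds.

\begin{remark}
The definition of PAC learning and Fact~\ref{fact:gen} presuppose that the hypotheses, the
learner and suprema over the class are measurable in the examples. We make this customary
assumption, as do \citet[Remark 15]{ab}. With respect to $\omega$ we need no measurability
beyond Definition~\ref{def:family}.
\end{remark}

\subsection{A probabilistic tool}

A uniformly random subset of $[n]$ contains a given set $S$ with probability $2^{-|S|}$. A
random set that exceeds these probabilities by at most a fixed factor cannot be much
larger. This is a form of the Chernoff bound due to \citet{ps}.

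\begin{lemma}\label{lem:chernoff}
Let $K\ge1$, and let $M$ be a random subset of $[n]$ with
$\Prob(S\subseteq M)\le K2^{-|S|}$ for every $S\subseteq[n]$. Then
$\E|M|\le\frac n2+\sqrt{\frac n2\log K}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, the binomial theorem gives
$e^{\lambda|M|}=\sum_{S\subseteq M}(e^\lambda-1)^{|S|}$. By Jensen's inequality, the
hypothesis, and $\cosh u\le e^{u^2/2}$,
\[
e^{\lambda\E|M|}\le\E e^{\lambda|M|}
\le K\sum_{S\subseteq[n]}\Bigl(\frac{e^\lambda-1}2\Bigr)^{|S|}
=K\Bigl(\frac{1+e^\lambda}2\Bigr)^n
\le Ke^{\lambda n/2+\lambda^2n/8}.
\]
Thus $\E|M|\le\frac n2+\frac{\log K}\lambda+\frac{\lambda n}8$. Take the infimum over
$\lambda$.
\end{proof}

\subsection{Bounding the mean width by counting matches}

\begin{proposition}\label{prop:width}
If the members of a measurable family $\cF$ have $\gamma$ fat-shattering dimension at most
$d$, then
\[
\Rad_{\EF}(n)\le\gamma n+\sqrt{\tfrac n2\log\Phi_d(n)}.
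\]
\end{proposition}

\begin{proof}
Fix $x_1,\dots,x_n\in X$ and a parameter $p_\sigma\in Y$ for each $\sigma\in\{-1,1\}^n$. As
these choices are arbitrary, it suffices to bound $\E_\sigma\sum_i\sigma_i\EF(x_i,p_\sigma)$.
For $\omega\in\Omega$ and a threshold $t\in[0,1]$, define the set of \emph{matches}
\[
M_{\omega,t}(\sigma)=\bigl\{i\in[n]:\ \sigma_i\bigl(\cH_\omega(x_i,p_\sigma)-t\bigr)\ge\gamma\bigr\}.
\]

\emph{There are few matches.} Fix $\omega$, $t$ and $S\subseteq[n]$, and let
\[
B=\{\sigma|_S:\ S\subseteq M_{\omega,t}(\sigma)\}\subseteq\{-1,1\}^S.
\]
Suppose that $B$ projects onto $\{-1,1\}^T$. Then $\cH_\omega$ realizes every sign pattern
on $(x_i)_{i\in T}$ with margin $\gamma$ about $t$. These points are therefore distinct and
$\gamma$ fat-shattered, so $|T|\le d$. Fact~\ref{fact:sauer} gives $|B|\le\Phi_d(n)$, whence
\begin{equation}\label{eq:contain}
\Prob_\sigma\bigl(S\subseteq M_{\omega,t}(\sigma)\bigr)
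\le\Prob_\sigma(\sigma|_S\in B)\le\Phi_d(n)\,2^{-|S|}.
\end{equation}
By Lemma~\ref{lem:chernoff}, for every $\omega$ and $t$,
\begin{equation}\label{eq:few}
\E_\sigma|M_{\omega,t}(\sigma)|\le\tfrac n2+\sqrt{\tfrac n2\log\Phi_d(n)}.
\end{equation}

\emph{Correlation produces matches.} Now draw $\omega$ from $\mu$ and, independently, $t$
uniformly from $[0,1]$. For $v\in[0,1]$ we have $\Prob_t(t\le v-\gamma)\ge v-\gamma$ and
$\Prob_t(t\ge v+\gamma)\ge1-v-\gamma$. So for either value of $\sigma_i$,
\[
\Prob_t\bigl(\sigma_i(v-t)\ge\gamma\bigr)\ge\tfrac12-\gamma+\sigma_i\bigl(v-\tfrac12\bigr).
\]
Put $v=\cH_\omega(x_i,p_\sigma)$, integrate over $\omega$ and sum over $i$. For each
$\sigma$ this gives
\[
\E_{\omega,t}|M_{\omega,t}(\sigma)|
\ge\tfrac n2-\gamma n+\sum_i\sigma_i\bigl(\EF(x_i,p_\sigma)-\tfrac12\bigr).
\]
Average over $\sigma$, using $\E_\sigma\sigma_i=0$, and compare with \eqref{eq:few}.
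\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

The learner returns any $\hat h\in\EF$ whose empirical loss is within $\epsilon/16$ of the
infimum. Fix $h^*\in\EF$ whose true loss is within $\epsilon/16$ of the infimum. By
Hoeffding's inequality, $L_n(h^*)\le L(h^*)+\sqrt{\log(2/\delta)/(2n)}$ with probability at
least $1-\delta/2$. Combine this with Fact~\ref{fact:gen}, applied with $\delta/2$, and
Proposition~\ref{prop:width}, applied with $\gamma=\epsilon/8$. With probability at least
$1-\delta$,
\[
L(\hat h)-\inf_{h\in\EF}L(h)\le\frac\epsilon8+\frac\epsilon2
+\sqrt{\frac{8\log\Phi_d(n)}n}+\sqrt{\frac{2\log(2/\delta)}n}.
\]
Let $n$ be at least \eqref{eq:sample}. Then \eqref{eq:phi} with $q=(\epsilon/16)^2$ gives
$\log\Phi_d(n)\le n\epsilon^2/128$. So the first root is at most $\epsilon/4$, the second is
at most $\epsilon/16$, and the total is less than $\epsilon$. The claims about distribution
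classes follow by Remark~\ref{rem:distr}. \qed

\section{Online learning of expectation classes}\label{sec:online}

The proof of Proposition~\ref{prop:width} uses the dimension only through
\eqref{eq:contain}. That inequality has an analogue for trees, which leads to the first
bound below.

\begin{theorem}\label{thm:online}
Let $\cF$ be a measurable family whose members have $\gamma$ sequential fat-shattering
dimension at most $d$. Then the minimax regret of $\EF$ over $n$ rounds is at most
\[
\tfrac12\gamma n+\sqrt{\tfrac12\,dn\log(n+1)}.
\]
If the members are concept classes of Littlestone dimension at most $d$, it is at most
$32\sqrt{dn}$.
\end{theorem}

The corresponding bounds of \citet[Theorem 35 and Section 5.1]{ab} are
\[
4\gamma n+12(1-\gamma)\sqrt{dn\log(2en/\gamma)}\qquad\text{and}\qquad O(\sqrt{dn}).
\]
The former is trivial for $\gamma\ge1/4$, since regret never exceeds $n$, and is larger
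than ours for $\gamma<1/4$. Remark~\ref{rem:distr} again extends the theorem to
distribution classes.

\subsection{Counting matches on a tree}

Let $V$ be a nonempty set of functions with finite $\gamma$ sequential fat-shattering
dimension $k$. For any point $x$ and threshold $t$, at least one of the two sets
\begin{equation}\label{eq:split}
V^+=\{h\in V:h(x)\ge t+\gamma/2\},\qquad V^-=\{h\in V:h(x)\le t-\gamma/2\}
\end{equation}
has dimension less than $k$. Otherwise we could join two shattered trees of depth $k$ below
the root $x$ and obtain one of depth $k+1$. This yields the familiar tree version of the
Sauer--Shelah lemma \citep{rst1,bhaskar}.

\begin{lemma}\label{lem:tree}
Let $V$ have $\gamma$ sequential fat-shattering dimension at most $d$, let $x$ be a tree of
depth $m$, and let $t\in[0,1]$. At most $\Phi_d(m)$ sequences $\sigma\in\{-1,1\}^m$ admit an
$h\in V$ with $\sigma_i(h(x_i(\sigma))-t)\ge\gamma/2$ for all $i$.
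\end{lemma}

\begin{proof}
Induct on $m$, with $\Phi_{-1}=0$. The claim is clear if $V$ is empty or $m=0$. Otherwise
split $V$ at the root as in \eqref{eq:split}. A sequence with $\sigma_1=\pm1$ has its
witness in $V^\pm$, so the count is at most $\Phi_d(m-1)+\Phi_{d-1}(m-1)=\Phi_d(m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

We use two known results, proved in the appendices. The second is needed only to remove the
logarithm for concept classes.

\begin{lemma}[\citealp{rst2}]\label{lem:regret}
The minimax regret of a hypothesis class $\cH$ over $n$ rounds is at most $\SeqRad_\cH(n)$.
\end{lemma}

\begin{lemma}[\citealp{adversarial}, with an explicit constant]\label{lem:littlestone}
A concept class $\cC$ of Littlestone dimension at most $d$ has
$\SeqRad_\cC(n)\le32\sqrt{dn}$.
\end{lemma}

Fix a tree $x$ of depth $n$ and parameters $p_\sigma$. By Lemma~\ref{lem:regret} it suffices
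to bound
\[
A=\E_\sigma\sum_i\sigma_i\EF(x_i(\sigma),p_\sigma).
\]
Define $M_{\omega,t}(\sigma)$ as in Proposition~\ref{prop:width}, with $x_i(\sigma)$ for
$x_i$ and $\gamma/2$ for $\gamma$. Given $S\subseteq[n]$, condition on the signs outside
$S$. Then $(x_i)_{i\in S}$ is a tree of depth $|S|$ in the remaining signs, so
Lemma~\ref{lem:tree} gives \eqref{eq:contain}. The rest of that proof is unchanged, and
yields $A\le\frac12\gamma n+\sqrt{\frac n2\log\Phi_d(n)}$. Since $\Phi_d(n)\le(n+1)^d$, this
proves the first bound.

For the second, $A$ is the integral over $\omega$ of
$\E_\sigma\sum_i\sigma_i\cH_\omega(x_i(\sigma),p_\sigma)$, which is at most $32\sqrt{dn}$
for every $\omega$ by Lemma~\ref{lem:littlestone}. \qed

\section{Related Work}\label{sec:related}

The theorems reproved here are due to \citet{ab}. The idea of reaching the expectation
class through a mean width, because widths behave well under averaging, comes from
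\citet{benyaacov}, and we keep it. What we replace is the passage from dimension to width.
For real-valued classes, Anderson and Benedikt obtain it from the $\ell_\infty$ covering
theorem of \citet{abch}, by way of Euclidean covers and Gaussian width. They treat concept
classes by a separate argument.

Sharper estimates for a single class are known, and they too go through covers. One can
combine the entropy bound of \citet{mv} with chaining; \citet{cep} obtain the optimal rate
of uniform convergence from entropy bounds of this kind. \citet{aiyer} reach the optimal
scale, up to logarithmic factors in the rate, by building $\ell_\infty$ covers from
disambiguations of partial concept classes. \citet{ahmw} achieve the optimal rate and scale
together, using sample compression, fractional covers, $\epsilon$-nets and chaining. Their
rate has no factor $\log(1/\epsilon)$, and in that respect is stronger than ours.

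Cutting real-valued functions at a threshold, and leaving them undefined near it, goes back
at least to \citet{bl} and \citet{long}. Shattering about a constant threshold, which is all
that we use, is the $V_\gamma$ dimension of \citet{abch}. \citet{ahhm} developed the theory
of the resulting \emph{partial concept classes}. They showed that one of VC dimension $d$ on
$n$ points can be completed, or \emph{disambiguated}, to $n^{O(d\log n)}$ total concepts,
and that polynomially many do not always suffice. A union bound over such a completion gives
\eqref{eq:few} with an additional logarithm under the root. The statement closest to
\eqref{eq:few} is due to \citet{zou}, who proves in effect that the expected number of
matches is $n/2+O(\sqrt{dn})$, by chaining over the approximate disambiguations of
\citet{ahmw}. Substituting that theorem for \eqref{eq:few} removes the factor
$\log(16/\epsilon)$ from Theorem~\ref{thm:pac}, up to a constant, at the price of a much
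longer proof.

Our ingredients are all old. Lemma~\ref{lem:chernoff} is the Chernoff bound for correlated
variables of \citet{ps}; see also \citet{ik}. Controlling configurations with some
violations by counting those with none on subsets is in the spirit of \citet{cs}, and
\citet{bct} extend the $\epsilon$-net theorem to partial classes. The step that we have not
seen elsewhere is to apply the Sauer--Shelah lemma separately to each set of matches and
feed the result to Lemma~\ref{lem:chernoff}, so that no cover or completion is needed.

\section{Conclusions}\label{sec:conc}

Agnostic PAC learnability of expectation classes, with bounds better than those first
proved for them, follows from the Sauer--Shelah lemma, a Chernoff bound, a random threshold
and the standard analysis of empirical risk minimization. The real-valued case needs no
more combinatorics than the Boolean one. We do not know whether the factor
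$\log(1/\epsilon)$ can be removed by an equally short argument.

\appendix

\section{From sequential width to regret: Proof of Lemma~\ref{lem:regret}}

We use the standard backward induction strategy; see \citet{rss}. For a history
$u=((x_1,\sigma_1),\dots,(x_k,\sigma_k))$ of points and signs, let
\[
W(u)=\sup_z\ \E_\tau\sup_{h\in\cH}
\Bigl(\sum_{i\le k}\sigma_ih(x_i)+\sum_{j\le n-k}\tau_jh(z_j(\tau))\Bigr),
\]
where $z$ ranges over trees of depth $n-k$ and $\tau$ is uniform on $\{-1,1\}^{n-k}$. Thus
$W(\emptyset)=\SeqRad_\cH(n)$. For $k<n$ and a point $x$, write $W^\pm=W(u,(x,\pm1))$. Any
two trees of depth $n-k-1$ can be joined below $x$, so $\frac12(W^++W^-)\le W(u)$.

On receiving $x$ after history $u$, the learner predicts $\hat y=\frac12(W^+-W^-)$. This lies
in $[0,1]$ because every $h(x)$ does. On seeing $y$, it sets $s=1$ if $y\ge\hat y$ and
$s=-1$ otherwise, and appends $(x,s)$ to the history. In both cases
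\[
W(u,(x,s))-s\hat y=\tfrac12(W^++W^-)\le W(u).
\]
Summing over the rounds gives $\sup_h\sum_i\sigma_i(h(x_i)-\hat y_i)\le W(\emptyset)$. The
left side bounds the regret, since $|\hat y_i-y_i|=\sigma_i(y_i-\hat y_i)$ and
$|h(x_i)-y_i|\ge\sigma_i(y_i-h(x_i))$. \qed

\section{Concept classes in online learning: Proof of Lemma~\ref{lem:littlestone}}

This is a condensed form of the chaining argument of \citet{adversarial}. It uses the
experts that \citet{bps} build from the algorithm of \citet{littlestone}. If $d=0$ the class
has one member and width $0$, and if $d\ge n$ the claim is trivial, so assume $1\le d<n$. Fix
a tree $x$ of depth $n$ and concepts $h_\sigma\in\cC$, and put $a_i=h_\sigma(x_i(\sigma))$.
We must bound $\E\langle\sigma,a\rangle$. Below, $\|\cdot\|$ is the Euclidean norm, so the
squared distance between Boolean vectors is their Hamming distance.

\myparagraph{Experts}
For nonempty $V\subseteq\cC$ and $z\in X$, use \eqref{eq:split} with $\gamma=1$ and $t=1/2$
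to choose $b(V,z)\in\{0,1\}$ such that $\{h\in V:h(z)\ne b(V,z)\}$ has smaller dimension
than $V$. Let $b(\emptyset,z)=0$. For $T\subseteq[n]$ define a Boolean tree $f^T$ as follows.
Start with $V=\cC$. At step $i$ set $f^T_i=b(V,x_i(\sigma))$, and if $i\in T$ replace $V$ by
$\{h\in V:h(x_i(\sigma))\ne f^T_i\}$.

Given $\sigma$ and $S\subseteq[n]$, build $T=T(S,\sigma)$ in increasing order, putting
$i\in T$ exactly when $i\in S$ and $f_i^T\ne a_i$. Then $h_\sigma$ never leaves $V$, and each
element of $T$ lowers the dimension, so $|T|\le d$. Suppose that $S$ contains each index
independently with probability $q$. Whether $f^T_i\ne a_i$ is determined by $\sigma$ and
$S\cap[i-1]$, so
\begin{equation}\label{eq:mistakes}
q\,\E\|f^T-a\|^2=\E|T|\le d.
\end{equation}

\myparagraph{Chaining}
Let $m$ be least with $2^md\ge n$. For $0\le k\le m$ put $q_k=2^{k-m}$, so that
$nq_k\le2^kd$ and $d/q_k\le2n2^{-k}$. Draw sets $S_k$ with inclusion probability $q_k$,
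independently of each other and of $\sigma$. Let $v^k=f^{T(S_k,\sigma)}(\sigma)$, $v^{-1}=0$
and $w^k=v^k-v^{k-1}$. Then
\[
\E\|w^k\|^2\le6n2^{-k}.
\]
This is trivial for $k=0$, and otherwise follows from \eqref{eq:mistakes} and the triangle
inequality for Hamming distance.

Let $D_k$ be the set of trees $f^T-f^{T'}$ with $T\subseteq S_k$, $T'\subseteq S_{k-1}$ and
$|T|,|T'|\le d$, omitting $f^{T'}$ when $k=0$. This set does not depend on $\sigma$, and
$w^k=w(\sigma)$ for some $w\in D_k$. The expected number of choices for $T$ is
\[
\sum_{j\le d}\binom njq_k^j\le\sum_{j\le d}\frac{(2^kd)^j}{j!}\le2^{kd}e^d\le e^{(k+1)d},
\]
so $\E|D_k|\le e^{2(k+1)d}$ by independence.

For any real-valued tree $w$ and $\lambda>0$, averaging out $\sigma_n,\dots,\sigma_1$ in turn
and using $\cosh u\le e^{u^2/2}$ gives
$\E_\sigma\exp\bigl(\lambda\langle\sigma,w(\sigma)\rangle-\frac{\lambda^2}2\|w(\sigma)\|^2\bigr)\le1$.
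Summing over $w\in D_k$ and then averaging over the sets,
\[
\E\exp\Bigl(\lambda\langle\sigma,w^k\rangle-\tfrac{\lambda^2}2\|w^k\|^2\Bigr)\le e^{2(k+1)d}.
\]
By Jensen's inequality,
\[
\E\langle\sigma,w^k\rangle
\le\inf_{\lambda>0}\Bigl(\frac{2(k+1)d}\lambda+3\lambda n2^{-k}\Bigr)
=\sqrt{24(k+1)2^{-k}\,dn}.
\]
With $r=2^{-1/2}$, the Cauchy--Schwarz inequality gives
$\sum_{k\ge0}\sqrt{k+1}\,r^k\le(1-r)^{-3/2}<6.31$. Hence
$\E\langle\sigma,v^m\rangle\le31\sqrt{dn}$. Finally $q_m=1$, so \eqref{eq:mistakes} gives
$\E\langle\sigma,a-v^m\rangle\le d\le\sqrt{dn}$. Adding the last two bounds proves the
lemma. \qed

\end{document}
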